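# The Sample Complexity of Language Evolution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how much the agents of a society must hear in order to reach a common language, in the model of Cucker, Smale and Zhou [2004].

In that model each of $k$ agents holds a language, which is a function in a compact convex class $\mathcal F$. At every step each agent hears $m$ noisy meaning-signal pairs from speakers weighted by a stochastic matrix $\Lambda$, and adopts the least squares fit. Suppose that $\mathcal F$ has metric entropy $O(\varepsilon^{-a})$ and that $\Lambda$ contracts disagreements at rate $\alpha_*<1$. The main theorem of [Cucker, Smale, and Zhou 2004] brings the society within $\tau$ of a common language when $m$ is of order
$$\Big(\frac{k}{(1-\alpha_*)^2\tau^2}\Big)^{1+a},$$
times a further factor depending on $\Lambda$.

Their proof adds the errors of successive steps by the triangle inequality. This is natural, since constrained least squares is biased and the errors need not cancel. We show that nevertheless only their *squares* add up. We then show that the resulting bound is attained in every society. The quantity that governs it is the mixing time of $\Lambda$. Precise statements are in Theorems 1 and 2 and their corollaries.

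**Main Result.** *Let $\Lambda$ be weakly irreducible with mixing time $T$, and put $D=T/\tau^2$. At any time beyond $O(T\ln(1/\tau))$, any two given agents are within $\tau$ of each other with high probability, provided $m$ is at least of order*
$$D^{1+a/2}\quad(a<2),\qquad D^2\ln^2D\quad(a=2),\qquad D^{a}\quad(a>2).$$
*For every such $\Lambda$ and every $a>0$, no smaller order suffices under the hypotheses of the model. For the distance to the diagonal used by Cucker, Smale and Zhou, the same bounds hold with $D=kT/\tau^2$, and they are optimal in terms of $k$, $T$ and $\tau$.*

The rates for a single least squares step are known [Birgé and Massart 1993; Liang, Rakhlin, and Sridharan 2015]. Inserting them into the original argument gives the exponents above, but with $T^2$ in place of $T$. Sharp accumulation laws are known for linear updates with centered errors. Examples are ordinary least squares retrained on its own output [Dohmatob, Feng, and Kempe 2024] and consensus with additive noise [Jadbabaie and Olshevsky 2019]. The effect of bias on parametric retraining is studied in [Xu, He, and Cheng 2025]. Networks of learners are treated in [Chazelle and Wang 2019] for Bayesian agents, and in [Wu, Zhou, and Su 2026; Wei, Zhang, and Zhang 2026] for parametric models. We know of no earlier upper bound of the above order for general convex classes, and of no earlier lower bound for this model.

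## 2 Languages and societies

The set of meanings is a compact subset $X$ of a Euclidean space, possibly finite, with a probability measure $\rho$. The set of signals is $Y\subset\mathbb R^l$. A *language* is a continuous map $X\to Y$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2_\rho$. As in [Cucker, Smale, and Zhou 2004], a *linguistic setting* also includes a class $\mathcal F$ of languages, and we assume the following.

**(A)** $Y$ is convex, and $\mathcal F$ is convex and compact for the supremum norm.

**(B)** $|f(x)-y|\le M$ for all $f\in\mathcal F$, $x\in X$ and $y\in Y$.

In particular $|f(x)-g(x)|\le M$ for $f,g\in\mathcal F$. Let $\mathcal N(\mathcal F,\varepsilon)$ be the least size of an $\varepsilon$-net of $\mathcal F$ in the supremum norm, with centers in $\mathcal F$. Put $H(\varepsilon)=\ln\mathcal N(\mathcal F,\varepsilon)$.

A *society* consists of $k\ge2$ agents and a stochastic matrix $\Lambda=(\lambda_{ij})$, where $\lambda_{ij}$ is the influence of $j$ on $i$. A *state* is a tuple $f\in\mathcal F^k$, and $(\Lambda f)_i=\sum_j\lambda_{ij}f_j\in\mathcal F$. The distance from a state to the diagonal $\Delta$ of $\mathcal F^k$ is given by
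$$d(f,\Delta)^2=\min_{g\in\mathcal F}\sum_i\|f_i-g\|^2=\frac1{2k}\sum_{i,j}\|f_i-f_j\|^2. \tag{1}$$
The last expression extends $d(\cdot,\Delta)$ to a seminorm on $k$-tuples in any Hilbert space.

For a stochastic matrix $B$, let $\chi(B)=\frac12\max_{i,j}\sum_h|B_{ih}-B_{jh}|$ be its Dobrushin coefficient. It is classical that $\chi(BB')\le\chi(B)\chi(B')$, and that for $v_1,\dots,v_k$ in a normed space
$$\max_{i,j}\|(Bv)_i-(Bv)_j\|\le\chi(B)\max_{i,j}\|v_i-v_j\|. \tag{2}$$

**Definition 1** The *mixing time* of $\Lambda$ is $T=\min\{t\ge1:\chi(\Lambda^t)\le1/2\}$.

The matrix $\Lambda$ is *weakly irreducible* if $1$ is a simple eigenvalue and the other eigenvalues lie in the open unit disk. This is equivalent to $T<\infty$, and we assume it throughout. The rows of $\Lambda^t$ then converge to a stationary probability vector $\pi$.

The next two examples adapt Examples 4 and 5 of [Cucker, Smale, and Zhou 2004]. In both, $0<\gamma<1$ and $\chi(\Lambda^t)=(1-\gamma)^t$. Hence $T$ is of order $1/\gamma$, and every value of $T$ occurs.

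**Example 1** A mother (agent 1) and a baby (agent 2) have $\Lambda=\begin{pmatrix}1&0\\ \gamma&1-\gamma\end{pmatrix}$.

**Example 2** Two islands have $k/2$ inhabitants each. We set $\lambda_{ij}=(2-\gamma)/k$ within an island and $\lambda_{ij}=\gamma/k$ between islands.

## 3 The learning dynamic

The dynamic starts from a fixed state $f^{(0)}$ and passes from $f^{(t)}$ to $f^{(t+1)}$ as follows.

**(C)** Conditionally on the past, agent $i$ receives $m$ independent pairs $(x_r,y_r)$ from a measure on $X\times Y$. This measure has marginal $\rho$ on $X$ and regression function $\mathbb E[y\mid x]=(\Lambda f^{(t)})_i(x)$.

**(D)** The new language $f_i^{(t+1)}$ minimizes $\sum_r|f(x_r)-y_r|^2$ over $f\in\mathcal F$. Ties are broken by any measurable rule.

Conditions (A–D) are the hypotheses of Theorem 1 of [Cucker, Smale, and Zhou 2004]. The basic instance of (C) is $y=f_j^{(t)}(x)+{}$centered noise, where the speaker $j$ is drawn with probability $\lambda_{ij}$. The noise may depend on the listener and on the time. The samples of different agents need not be independent.

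## 4 Statement of the Main Result

We measure the class $\mathcal F$ by
$$r_m=\inf_{\varepsilon>0,\ J\ge0}\Big\{5\varepsilon^2+\frac{32M^2H(\varepsilon)}m+12M\sum_{j=1}^J\varepsilon_j\sqrt{\frac{H(\varepsilon_j)}m}+8M\varepsilon_J\Big\},\qquad \varepsilon_j=2^{-j}\varepsilon. \tag{3}$$
This quantity is non-increasing in $m$. Taking $J=0$ shows that it tends to $0$ for every compact $\mathcal F$.

**Theorem 1** *Assume (A–D). Let $0<\delta<1$ and put*
$$r_{m,\delta}=r_m+\frac{128M^2}{m}\ln\frac1\delta .$$
*For all $m$, $t$, $i$ and $j$, each of the following holds with confidence at least $1-\delta$.*

**(i)** $\|f_i^{(t)}-(\Lambda^tf^{(0)})_i\|\le\sqrt{2t\,r_{m,\delta}}$.

**(ii)** $\|f_i^{(t)}-f_j^{(t)}\|\le\|(\Lambda^tf^{(0)})_i-(\Lambda^tf^{(0)})_j\|+\sqrt{17\,T\,r_{m,\delta}}$.

**(iii)** $d(f^{(t)},\Delta)\le d(\Lambda^tf^{(0)},\Delta)+3\sqrt{kT\,r_{m,\delta}}$.

To express this through sample sizes, consider the entropy condition
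$$H(\varepsilon)\le A(M/\varepsilon)^a\quad\text{for all }\varepsilon>0, \tag{4}$$
where $a>0$ and $A\ge1$. Put $\psi(n)=1$ for $n\le1$, and for $n\ge1$ put
$$\psi(n)=\begin{cases}n^{-2/(2+a)}&a<2,\\ n^{-1/2}(1+\tfrac12\ln n)&a=2,\\ n^{-1/a}&a>2.\end{cases}$$
For $D\ge1$ define $\Psi(D)\ge1$ by $\psi(\Psi(D))=1/D$. Thus $\Psi(D)$ equals $D^{1+a/2}$ for $a<2$, is of order $D^2\ln^2(eD)$ for $a=2$, and equals $D^a$ for $a>2$. We write $c_a,C_a$ for positive constants depending only on $a$.

Condition (4) implies
$$r_m\le C_aM^2\psi(m/A). \tag{5}$$
Indeed, let $n=m/A$. If $n\le1$, take $\varepsilon=M$ and $J=0$ in (3). Otherwise take $\varepsilon=Mn^{-1/(2+a)}$. The first two terms of (3) are then at most $37M^2n^{-2/(2+a)}\le37M^2\psi(n)$. The third is at most $12M^2n^{-1/2}\sum_j(\varepsilon_j/M)^{1-a/2}$. For $a<2$ let $J\to\infty$. For $a\ge2$ take the first $J$ with $\varepsilon_J\le Mn^{-1/a}$.

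**Corollary 1** *Assume (A–D) and (4). Let $0<\tau\le M$ and $D=TM^2/\tau^2$. Suppose that*
$$m\ge C_a\Big(A\Psi(D)+D\ln\frac1\delta\Big)\qquad\text{and}\qquad t\ge T\Big\lceil\log_2\frac{2M}\tau\Big\rceil .$$
*Then each of the inequalities $\|f_i^{(t)}-f_j^{(t)}\|\le\tau$ and $d(f^{(t)},\Delta)\le\sqrt k\,\tau$ holds with confidence at least $1-\delta$.*

PROOF. By (2), the components of $\Lambda^tf^{(0)}$ are within $\tau/2$ of each other. We have $\psi(nn')\le\psi(n)\psi(n')$ for $n,n'\ge1$, so (5) gives $17Tr_{m,\delta}\le\tau^2/4$ when $C_a$ is large. Now use (1) and Theorem 1. □

The converse holds for each matrix separately.

**Theorem 2** *Let $\Lambda$ be any weakly irreducible stochastic matrix, and let $a,M>0$, $A\ge1$ and $m\ge1$. Put*
$$\tau_*=c_aM\min\big\{1,\sqrt{T\psi(m/A)}\big\}.$$
*There are a linguistic setting satisfying (A), (B) and (4), a sampling rule satisfying (C), and agents $i,j$ such that, for every initial state and every way of breaking ties in (D),*
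$$\limsup_{t\to\infty}\operatorname{Prob}\big\{\|f_i^{(t)}-f_j^{(t)}\|>\tau_*\big\}\ge\frac1{40}.$$
*For the societies of Example 2, the same statement holds for the event $d(f^{(t)},\Delta)>\sqrt k\,\tau_*$.*

**Corollary 2** *Fix $0<\delta<1/40$ and let $0<\tau\le c_aM$. Let $m_*$ be the least $m$ such that*
$$\limsup_{t\to\infty}\operatorname{Prob}\{\|f_i^{(t)}-f_j^{(t)}\|>\tau\}\le\delta$$
*for all $i,j$ and every dynamic with matrix $\Lambda$ satisfying (A–D) and (4). Then, up to factors depending only on $a$ and $\delta$,*
$$m_*\asymp A\,\Psi\Big(\frac{TM^2}{\tau^2}\Big).$$

PROOF. The upper bound is Corollary 1, since $D\le\Psi(D)$. If $m\le A\Psi(c_a^2D)$ then $\tau_*\ge\tau$, so $m$ does not suffice by Theorem 2. Finally, $\Psi(c_a^2D)$ and $\Psi(D)$ have the same order. □

**Remark 1** **(i)** Let $\mathbf C\ge2$ and $\alpha_*$ be the constants in Theorem 1 of [Cucker, Smale, and Zhou 2004]. By their construction, $d(\Lambda^tv,\Delta)\le\frac12\mathbf C\alpha_*^td(v,\Delta)$. Applying this to $v\in[-1,1]^k$ gives $\chi(\Lambda^t)\le\frac12\mathbf C\sqrt k\,\alpha_*^t$, and therefore
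$$T\le\Big\lceil\frac{\ln(\mathbf C\sqrt k)}{1-\alpha_*}\Big\rceil .$$
To reach $d(f^{(t)},\Delta)\le\tau$ with fixed confidence, their Corollary 2 and our Corollary 1 require, respectively, sample sizes of order
$$A\Big(\frac{k\,\mathbf C^2M^2}{(1-\alpha_*)^2\tau^2}\Big)^{1+a}\qquad\text{and}\qquad A\,\Psi\Big(\frac{kTM^2}{\tau^2}\Big).$$

**(ii)** Their conclusion $d(f^{(t)},\Delta)\le\mathbf C\alpha_*^td(f^{(0)},\Delta)$ follows from Theorem 1(iii) once $9kTr_{m,\delta}\le\alpha_*^{2t}d(f^{(0)},\Delta)^2$. For $a<2$, the sample size needed grows like $\alpha_*^{-(2+a)t}$, against their $\alpha_*^{-(2+2a)t}$.

**(iii)** The confidence in Corollary 1 does not deteriorate with $t$. By a union bound, once $m\ge 2C_aA\Psi(D)$, agreement persists for $e^{c_am/D}$ consecutive steps with probability at least $1-e^{-c_am/D}$.

**(iv)** The proof of Theorem 1 needs only that each sample have *at least* $m$ pairs. It also applies to a deterministic sequence of stochastic matrices, provided every product of $T$ consecutive ones has $\chi\le1/2$.

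**(v)** The setting in Theorem 2 depends on $m$ and $T$, and its noise depends on the listener and the time. We do not claim the lower bound when all agents are subject to the same noise. In §8.1 the rate is attained by a fixed Sobolev ball, and §8.2 shows that the term $D\ln(1/\delta)$ is needed.

## 5 Proof of Theorem 1

We first analyze one learning step and then iterate. In §5.1, $P$ is a probability measure on $X\times Y$ with marginal $\rho$, and $P_m$ is the empirical measure of $m$ independent draws from $P$. We write $P\varphi$ for $\int\varphi\,dP$.

### 5.1 Learning theory

Since $e^s\le1+s+s^2$ for $s\le1$, we have
$$\mathbb E\,e^{\theta(P_m-P)\varphi}\le e^{\theta^2P\varphi^2/m}\qquad\text{whenever }\theta\ge0\text{ and }\theta|\varphi|\le m. \tag{6}$$
Our first lemma is a form of chaining with a negative quadratic offset, a method we take from [Liang, Rakhlin, and Sridharan 2015].

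**Lemma 1** *Let $u\in\mathcal F$. Let $\varphi_f$, $f\in\mathcal F$, be measurable real functions on $X\times Y$ with $\varphi_u=0$ and*
$$|\varphi_f(x,y)-\varphi_g(x,y)|\le4M|f(x)-g(x)|.$$
*Put $Z=\sup_{f\in\mathcal F}\{(P_m-P)\varphi_f-\|f-u\|^2\}$. Then $\mathbb EZ\le r_m$, and $\mathbb Ee^{\theta Z}\le e^{\theta r_m}$ for $0\le\theta\le m/(64M^2)$.*

PROOF. Fix $\varepsilon$ and $J$, and let $N_j$ be a minimal $\varepsilon_j$-net of $\mathcal F$. To each $g\in N_j$, $j\ge1$, assign $g^-\in N_{j-1}$ within $\varepsilon_{j-1}$ of $g$. Given $f$, choose $g_J\in N_J$ within $\varepsilon_J$ of $f$, and set $g_{j-1}=g_j^-$. Then $\|f-g_0\|\le2\varepsilon$, so $\|f-u\|^2\ge\frac12\|g_0-u\|^2-4\varepsilon^2$. Hence
$$Z\le Z_0+W+4\varepsilon^2+8M\varepsilon_J,$$
where
$$Z_0=\max_{g\in N_0}\Big\{(P_m-P)\varphi_g-\tfrac12\|g-u\|^2\Big\},\qquad W=\sum_{j=1}^J\max_{g\in N_j}(P_m-P)(\varphi_g-\varphi_{g^-}).$$

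Let $\theta_0=m/(32M^2)$. We have $|\varphi_g|\le4M^2$ and $P\varphi_g^2\le16M^2\|g-u\|^2$. Summing (6) over $N_0$ gives $\mathbb Ee^{\theta_0Z_0}\le e^{H(\varepsilon)}$.

At level $j$ we have $|\varphi_g-\varphi_{g^-}|\le8M\varepsilon_j$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb EW\le\sum_{j=1}^J8M\varepsilon_j\sqrt{2H(\varepsilon_j)/m}.$$
Changing one sample point changes $W$ by at most $16M\varepsilon/m$. The bounded differences inequality, in its exponential moment form, gives
$$\mathbb Ee^{\theta_0(W-\mathbb EW)}\le\exp\Big(\frac{\theta_0^2m}{8}\Big(\frac{16M\varepsilon}{m}\Big)^2\Big)=e^{\theta_0\varepsilon^2}.$$
(For these standard inequalities see [Boucheron, Lugosi, and Massart 2013].)

By Cauchy–Schwarz, $\frac2{\theta_0}\ln\mathbb Ee^{\theta_0Z/2}$ is at most the expression in braces in (3). This proves the claim for $\theta=\theta_0/2$. The remaining claims follow from Jensen's inequality. □

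The next proposition is the key step. It compares the least squares fit with an *arbitrary* $g\in\mathcal F$. The coefficient of $\|u-g\|^2$ in (7) is exactly one, and there is no term of order $\|u-g\|\sqrt{r_m}$.

**Proposition 1** *Suppose that the regression function $u$ of $P$ lies in $\mathcal F$, and let $\hat f$ minimize $P_m|f(x)-y|^2$ over $\mathcal F$. Then, for every $g\in\mathcal F$,*
$$\mathbb E\|\hat f-g\|^2\le\|u-g\|^2+r_m. \tag{7}$$
*Moreover, with $\nu=8M^2/m$ and $0\le\theta\le1/(16\nu)$,*
$$\mathbb E\,e^{\theta\|\hat f-g\|^2}\le\exp\big(\theta(1+\nu\theta)\|u-g\|^2+\theta r_m\big). \tag{8}$$

PROOF. Put $\xi=y-u(x)$ and $\varphi_f=2\langle\xi-(f-g),f-u\rangle$, with the inner product taken pointwise. Then $\varphi_u=0$ and
$$\varphi_f-\varphi_{f'}=2\langle(y-f')-(f-g),\,f-f'\rangle.$$
By (B), Lemma 1 applies to this family. Let $Z$ be the corresponding supremum.

Since $\mathcal F$ is convex, optimality of $\hat f$ gives
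$$0\le2P_m\langle y-\hat f,\hat f-g\rangle=2P_m\langle\xi,u-g\rangle+P_m\varphi_{\hat f}.$$
Since $\mathbb E[\xi\mid x]=0$, every $f\in\mathcal F$ satisfies
$$-P\varphi_f=2P\langle f-g,f-u\rangle=\|f-g\|^2+\|f-u\|^2-\|u-g\|^2 .$$
Combining the two relations at $f=\hat f$, we get
$$\|\hat f-g\|^2\le\|u-g\|^2+2P_m\langle\xi,u-g\rangle+Z .$$
Taking expectations gives (7).

The function $\langle\xi,u-g\rangle$ is centered and bounded by $M|u-g|\le M^2$. So (6) gives
$$\mathbb Ee^{4\theta P_m\langle\xi,u-g\rangle}\le e^{2\nu\theta^2\|u-g\|^2}.$$
Lemma 1 gives $\mathbb Ee^{2\theta Z}\le e^{2\theta r_m}$. Now (8) follows by Cauchy–Schwarz. □

**Remark 2** In the vocabulary of optimization, (7) is a stochastic quasi-Fejér inequality [Combettes and Pesquet 2015]. Its counterpart for exact projections underlies the constrained consensus theory of [Nedić, Ozdaglar, and Parrilo 2010]. First order optimality is also the starting point of the oracle inequalities with leading constant one in [Bellec 2018].

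### 5.2 Accumulation of errors

**Lemma 2** *Fix $s\ge0$ and $L\ge1$, and put $e^{\ell}=f^{(s+\ell)}-\Lambda^\ell f^{(s)}$. For $0\le\ell\le L$ and every $i$,*
$$\mathbb E\|e_i^\ell\|^2\le\ell\,r_m\qquad\text{and}\qquad\mathbb E\exp\Big(\frac{\|e^\ell_i\|^2}{17\nu L}\Big)\le K:=\exp\Big(\frac{r_m}{16\nu}\Big).$$

PROOF. Condition on the past at time $s+\ell$. Apply Proposition 1 with $u=(\Lambda f^{(s+\ell)})_i$ and $g=(\Lambda^{\ell+1}f^{(s)})_i$. Both lie in $\mathcal F$, and
$$u-g=\sum_j\lambda_{ij}e_j^\ell,\qquad \hat f-g=e_i^{\ell+1}.$$
By (7) and convexity, $\max_i\mathbb E\|e_i^\ell\|^2$ grows by at most $r_m$ at each step. This proves the first bound.

For the second, let $\theta_\ell=1/(\nu(16L+\ell))$ and $U_\ell=\max_i\mathbb Ee^{\theta_\ell\|e_i^\ell\|^2}$. The inequality $(q+1)/q^2\le1/(q-1)$ for $q>1$ shows that $\theta_{\ell+1}(1+\nu\theta_{\ell+1})\le\theta_\ell$. Hence (8) and the convexity of $v\mapsto e^{\theta\|v\|^2}$ give
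$$U_{\ell+1}\le e^{\theta_{\ell+1}r_m}U_\ell\le K^{1/L}U_\ell .$$
Since $U_0=1$, we obtain $U_\ell\le K$ for $\ell\le L$. Finally, $\theta_\ell\ge1/(17\nu L)$. □

### 5.3 Proof of Theorem 1

Note that $16\nu\ln(K/\delta)=r_{m,\delta}$. Part (i) follows from Lemma 2 with $s=0$ and $L=t$, by Markov's inequality.

For the other parts we cut time into blocks, going backwards from $t$. Put
$$t_n=\max\{t-nT,0\},\qquad e^{[n]}=f^{(t_n)}-\Lambda^{t_n-t_{n+1}}f^{(t_{n+1})}.$$
Telescoping gives the finite sum
$$w:=f^{(t)}-\Lambda^tf^{(0)}=\sum_{n\ge0}\Lambda^{nT}e^{[n]}.$$
Therefore
$$w_i-w_j=\sum_{n\ge0}\sum_h\big((\Lambda^{nT})_{ih}-(\Lambda^{nT})_{jh}\big)\,e_h^{[n]}.$$
The absolute values of these coefficients sum to at most $\sum_n2\chi(\Lambda^{nT})\le4$. So $(w_i-w_j)/4$ is a convex combination, with deterministic weights, of $0$ and the vectors $\pm e_h^{[n]}$. By convexity and Lemma 2 with $L=T$,
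$$\mathbb E\exp\Big(\frac{\|w_i-w_j\|^2}{16\cdot17\,\nu T}\Big)\le K. \tag{9}$$
Markov's inequality gives $\|w_i-w_j\|^2\le17Tr_{m,\delta}$ with confidence $1-\delta$. This proves (ii).

By (1), $\frac2kd(w,\Delta)^2$ is the average of $\|w_i-w_j\|^2$ over all $k^2$ pairs. By Jensen's inequality, (9) remains true with this average in place of $\|w_i-w_j\|^2$. Thus $d(w,\Delta)^2\le\frac{17}2kTr_{m,\delta}$ with confidence $1-\delta$, which proves (iii). □

## 6 Proof of Theorem 2

We build a class in which a scalar feature $z$ of a language controls how well two other components can fit noise. Noise in one component pushes $z$ up, and noise in the other pushes it down. Centered noise thus produces a drift whose direction can be chosen for each agent.

By scaling we may assume $M=1$. Replacing $A$ by $\min\{A,m\}$, we may assume $n=m/A\ge1$. In this section $C$ and the constants implied by $\asymp$ depend only on $a$. The $\sigma_r$ are independent uniform signs, independent of everything else.

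### 6.1 A class that fits noise

**Lemma 3** *For each $0<\kappa\le1$ there are a finite set $X$ with uniform measure $\rho$, a compact convex symmetric set $G\subset\mathbb R^X$, and a number $w\asymp\kappa\psi(n)$ with the following properties.*

**(i)** $\ln\mathcal N(G,\varepsilon)\le C\kappa^aA\varepsilon^{-a}$ *for all $\varepsilon>0$.*

**(ii)** *The number $b=\max_{g\in G}\|g\|_\infty$ satisfies $b\le C\kappa$ and $b^2\le C\kappa w$.*

**(iii)** *If $x_1,\dots,x_m$ are independent with law $\rho$ and $S=\max_{g\in G}\frac1m\sum_r\sigma_rg(x_r)$, then $\mathbb E\min\{S,w\}\ge w/4$.*

PROOF. Let $j_0=\lfloor\log_2(An^{a/(2+a)})\rfloor$ and $j_1=\lfloor\log_2m\rfloor$, so that $0\le j_0\le j_1$. Let $X$ have $2^{j_1}$ points. For $j_0\le j\le j_1$, partition $X$ into $2^j$ cells of equal size and put $b_j=(A2^{-j})^{1/a}$. Let $G_j$ consist of the functions that are constant on these cells and bounded by $b_j$. Define
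$$G=\kappa\sum_{j=j_0}^{j_1}G_j,\qquad w=\kappa\sum_{j=j_0}^{j_1}b_j\sqrt{2^j/m}=\kappa n^{-1/2}\sum_{j=j_0}^{j_1}b_j^{1-a/2}.$$
We have $b_{j_0}\asymp n^{-1/(2+a)}$ and $b_{j_1}\asymp n^{-1/a}$, and the number of levels is $\asymp1+\ln n$. Hence $w\asymp\kappa\psi(n)$ in all three ranges of $a$. Also $b\le C\kappa n^{-1/(2+a)}$, which gives (ii).

For (i) it suffices to treat $\kappa=1$. The levels with $b_j\le\varepsilon$ contribute at most $C\varepsilon$ in supremum norm. If there are other levels, let $h$ be the last of them. For $j\le h$, discretize each cell value to accuracy $2^{j-h}\varepsilon$. This produces a $C\varepsilon$-net whose logarithmic size is at most
$$\sum_{j\le h}2^j\ln\frac{2^{h-j+1}b_j}{\varepsilon}\le C2^h\Big(1+\ln\frac{b_h}\varepsilon\Big)\le C2^h\Big(\frac{b_h}{\varepsilon}\Big)^a=CA\varepsilon^{-a}.$$

For (iii), let $V_B=\sum_r\sigma_r1_B(x_r)$ for a cell $B$ of level $j$. Then
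$$S=\frac\kappa m\sum_jb_j\sum_B|V_B|.$$
With $\mu=m2^{-j}\ge1$ we have $\mathbb EV_B^2=\mu$ and $\mathbb EV_B^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|V_B|\ge\sqrt\mu/2$, so $\mathbb ES\ge w/2$. Minkowski's inequality gives $\mathbb ES^2\le w^2$. To finish, use $\min\{S,w\}\ge S-S^2/(4w)$. □

### 6.2 The drift

Let $L$ be a real number with $1\le L\le1/\psi(n)$. Put $R^2=wL/8$ and $\eta=1/(4L)$. Let $Y$ be the closed ball of radius $1/2$ in $\mathbb R^3$, and let
$$\mathcal F=\big\{(Rz,g_+,g_-):\ z\in[-1,1],\ g_+\in(2+z)G,\ g_-\in(2-z)G\big\}.$$
The first component of a language is thus a constant function.

The class $\mathcal F$ is compact, and it is convex because $G$ is. It is contained in $[-R,R]\times3G\times3G$, so
$$H(\varepsilon)\le C(R^a+\kappa^aA)\varepsilon^{-a}.$$
Moreover $R^2\le C\kappa$. We can therefore fix $\kappa$, depending only on $a$, so small that (4) holds, all languages are bounded by $1/4$, and $b^2\le w/3136$. Then (A) and (B) hold, and
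$$R^2\asymp L\psi(n). \tag{10}$$

The sampling rule is specified by deterministic signs $\beta_i^{(t)}=\pm1$. Let $v_{+1}=(0,1,0)$ and $v_{-1}=(0,0,1)$. At time $t$, agent $i$ receives
$$y_r=f^{(t)}_{j_r}(x_r)+\tfrac14\sigma_rv_{\beta_i^{(t)}},\qquad r=1,\dots,m.$$
Here the $x_r$ have law $\rho$, the speakers $j_r$ have law $(\lambda_{ij})_j$, and all draws are independent. This rule satisfies (C). Let $z^{(t)}\in[-1,1]^k$ be the vector of the agents' features.

**Lemma 4** *With $\beta=\beta_i^{(t)}$ we have*
$$\beta\,\mathbb E[z_i^{(t+1)}\mid\text{past}]\ge(1-\eta)\,\beta\,(\Lambda z^{(t)})_i+\frac\eta2 .$$

PROOF. The map $(Rz,g_+,g_-)\mapsto(-Rz,g_-,g_+)$ preserves $\mathcal F$, so we may assume $\beta=1$. Write $f_{j_r}^{(t)}(x_r)=(Rz^{(t)}_{j_r},u_r^+,u_r^-)$ and $\bar z=\frac1m\sum_rz_{j_r}^{(t)}$. Up to an additive constant, the mean squared error of $(Rz,g_+,g_-)$ on the sample is
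$$R^2(z-\bar z)^2+\frac1m\sum_r\Big[(g_+(x_r)-u_r^+)^2+(g_-(x_r)-u_r^-)^2-\tfrac12\sigma_rg_+(x_r)\Big].$$

For $z\in[-2,2]$, write the minimum of the second term over $g_\pm\in(2\pm z)G$ as
$$-\tfrac12(2+z)S+E(z).$$
The function $E$ is convex, because partial minimization over a convex set preserves convexity. The minimum of $-\frac1{2m}\sum_r\sigma_rg_+(x_r)$ alone is $-\frac12(2+z)S$. Since $|g_\pm|\le4b$ and $|u_r^\pm|\le3b$, it follows that $0\le E\le98b^2$ on $[-2,2]$. So the right derivative of $E$ is at most $98b^2$ on $[-1,1]$.

The new feature $\hat z=z_i^{(t+1)}$ minimizes $R^2(z-\bar z)^2-\frac12Sz+E(z)$ on $[-1,1]$. Either $\hat z=1$, or the right derivative at $\hat z$ is non-negative. In the second case
$$\hat z\ge\bar z+\frac{S}{4R^2}-\frac{49b^2}{R^2}.$$
Put $q=\min\{S,w\}/(8R^2)\in[0,1]$. Then $q(1-\bar z)\le S/(4R^2)$. By the choice of $\kappa$, $49b^2/R^2\le\eta/2$. In both cases, therefore,
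$$\hat z\ge\bar z+q(1-\bar z)-\eta/2 .$$

The variable $q$ depends only on the pairs $(x_r,\sigma_r)$, so given the past it is independent of $\bar z$. Lemma 3(iii) gives $\mathbb Eq\ge\eta$. The conditional mean of $\bar z$ is $(\Lambda z^{(t)})_i\le1$. Taking conditional expectations proves the lemma. □

### 6.3 Proof of Theorem 2

**Proposition 2** *For every $p\in\mathbb R^k$, the signs $\beta_i^{(t)}$ can be chosen so that, for every initial state,*
$$\limsup_{t\to\infty}\ \mathbb E\,p^{\mathrm T}z^{(t)}\ge\tfrac1{10}\big\|p^{\mathrm T}\Lambda^{\lceil L\rceil-1}\big\|_1 .$$

PROOF. For $N\ge1$ and $0\le s\le2N-2$, let $\beta_i^{(N^2-s-1)}$ be the sign of the $i$th entry of $p^{\mathrm T}\Lambda^s$, with sign $+1$ at zero. This defines each sign exactly once.

Fix $N$ and put $h_s=\mathbb E\,p^{\mathrm T}\Lambda^sz^{(N^2-s)}$. Multiply the inequality of Lemma 4 by $|(p^{\mathrm T}\Lambda^s)_i|$, sum over $i$, and take expectations. This gives
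$$h_s\ge(1-\eta)h_{s+1}+\frac\eta2\|p^{\mathrm T}\Lambda^s\|_1,\qquad 0\le s\le 2N-2 .$$
Iterate, use $|h_{2N-1}|\le\|p\|_1$, and let $N\to\infty$. The upper limit in question is then at least
$$\frac\eta2\sum_{s\ge0}(1-\eta)^s\|p^{\mathrm T}\Lambda^s\|_1.$$
The norms $\|p^{\mathrm T}\Lambda^s\|_1$ are non-increasing in $s$, and $\frac\eta2\sum_{s<\lceil L\rceil}(1-\eta)^s\ge\frac12(1-e^{-1/4})>\frac1{10}$. □

Now take $L=\min\{T,1/\psi(n)\}$, so that $\lceil L\rceil\le T$. By (10), $R/40\ge\tau_*$ for a suitable $c_a$.

Since $\chi(\Lambda^{T-1})>1/2$, there are $i,j$ such that the difference $p$ of the $i$th and $j$th coordinate vectors has $\|p^{\mathrm T}\Lambda^{T-1}\|_1>1$. Proposition 2 gives $\limsup_t\mathbb E(z_i^{(t)}-z_j^{(t)})\ge1/10$. As $z_i-z_j\le2$, it follows that
$$\limsup_{t\to\infty}\operatorname{Prob}\{z_i^{(t)}-z_j^{(t)}>1/20\}\ge1/40.$$
Since $\|f_i-f_j\|\ge R|z_i-z_j|$, this proves the first claim.

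In Example 2, let $p$ equal $1$ on one island and $-1$ on the other. Then $\|p^{\mathrm T}\Lambda^{T-1}\|_1=k(1-\gamma)^{T-1}>k/2$, so $\limsup_t\mathbb E\,p^{\mathrm T}z^{(t)}\ge k/20$. As $p^{\mathrm T}z\le k$, we get
$$\limsup_{t\to\infty}\operatorname{Prob}\{p^{\mathrm T}z^{(t)}>k/40\}\ge1/40.$$
Because $\sum_ip_i=0$, Cauchy–Schwarz gives $d(f,\Delta)\ge R\,p^{\mathrm T}z/\sqrt k$. This proves the second claim. □

## 7 Additional considerations

### 7.1 On the distance to the diagonal

The factor $kT$ in Theorem 1(iii) is attained by Example 2, but a particular society may do better. The right factor can be identified for every $\Lambda$, up to logarithms. Put
$$\omega(s)=\max_{v\in[-1,1]^k}d(\Lambda^sv,\Delta),\qquad\Omega=\max_{s\ge0}\,(s+1)\,\omega(s)^2 .$$
By duality, $\omega(s)$ is also the maximum of $\|p^{\mathrm T}\Lambda^s\|_1$ over Euclidean unit vectors $p$ with $\sum_ip_i=0$.

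**Proposition 3** *Under (A–D), with an absolute constant $C$,*
$$\limsup_{t\to\infty}\mathbb E\,d(f^{(t)},\Delta)^2\le C\ln^2(2k)\,\Omega\,r_m.$$
*Conversely, given $\Lambda,a,A,M$, for all large $m$ some dynamic satisfying (A–D) and (4) has*
$$\limsup_{t\to\infty}\mathbb E\,d(f^{(t)},\Delta)^2\ge c_a\Omega M^2\psi(m/A).$$

PROOF. For the lower bound, choose $s$ attaining $\Omega$ and $p$ attaining $\omega(s)$. For large $m$, the value $L=s+1$ is admissible in §6.2. Now use Proposition 2, (10), and $d(f,\Delta)\ge R\,p^{\mathrm T}z$.

For the upper bound we use the little Grothendieck inequality [Pisier 2012]. It says that if $B$ is positive semidefinite and $e_1,\dots,e_k$ lie in the unit ball of a real Hilbert space, then
$$\sum_{i,j} B_{ij}\langle e_i,e_j\rangle\le\frac\pi2\max_{v\in[-1,1]^k}v^{\mathrm T}Bv.$$
In the Hilbert space of square integrable random functions, this gives
$$\mathbb E\,d(\Lambda^se,\Delta)^2\le\frac\pi2\,\omega(s)^2\max_i\mathbb E\|e_i\|^2.$$
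Telescope as in §5.3, now with $t_n=\max\{t-2^n+1,0\}$. By Lemma 2 and Minkowski's inequality,
$$\big(\mathbb E\,d(f^{(t)}-\Lambda^tf^{(0)},\Delta)^2\big)^{1/2}\le\sqrt{\pi r_m/2}\,\sum_{n\ge0}2^{n/2}\omega(2^n-1).$$

By (2), $\omega(s)\le\sqrt k\,2^{-\lfloor s/T\rfloor}$. Hence the terms with $2^n\le T/k$ sum to $O(\sqrt T)$. A term with $y=2^n/T\ge k$ is at most $2\sqrt T\,y2^{-y}$, so these terms also sum to $O(\sqrt T)$. Each of the remaining $O(\ln 2k)$ terms is at most $\sqrt\Omega$. Finally, $\Omega\ge T\omega(T-1)^2\ge T/2$, and $d(\Lambda^tf^{(0)},\Delta)\to0$. □

### 7.2 On the limiting language

Let the sample size at step $t$ be $m_t$. Remark 7(ii) of [Cucker, Smale, and Zhou 2004] observes that $m_t\to\infty$ does not ensure convergence to the ideal limit $\sum_i\pi_if_i^{(0)}$. The next result gives a condition for a limit to exist and bounds its distance from the ideal one.

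**Proposition 4** *Assume (A–D).*

**(i)** *If $m_t/\ln t\to\infty$, then $d(f^{(t)},\Delta)\to0$ almost surely.*

**(ii)** *If $\sum_tr_{m_t}<\infty$, then almost surely all the $f_i^{(t)}$ converge in $L^2_\rho$ to one random language $f^\infty$, and*
$$\mathbb E\Big\|f^\infty-\sum_i\pi_if_i^{(0)}\Big\|^2\le\sum_tr_{m_t}.$$

Under (4) with $a<2$, part (ii) applies as soon as $m_t\ge t^{\,c}$ for some $c>1+a/2$.

PROOF. For (i), apply Theorem 1(iii) conditionally from time $\lfloor t/2\rfloor$, with $\delta=t^{-2}$ and Remark 1(iv). Then use the Borel–Cantelli lemma.

For (ii), note that the first bound of Lemma 2 holds with $\ell r_m$ replaced by the sum of the $r_{m_s}$ over the steps involved. Let $D_t=\max_{i,j}(\mathbb E\|f_i^{(t)}-f_j^{(t)}\|^2)^{1/2}$. By (2),
$$D_{t+T}\le\tfrac12D_t+2\Big(\sum_{s=t}^{t+T-1}r_{m_s}\Big)^{1/2}.$$
So $\sum_tD_t^2<\infty$, and $\|f_i^{(t)}-f_j^{(t)}\|\to0$ almost surely.

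The rest is the usual quasi-Fejér argument. By (7) and the stationarity of $\pi$, for each $g\in\mathcal F$ the process
$$\sum_i\pi_i\|f_i^{(t)}-g\|^2+\sum_{s\ge t}r_{m_s}$$
is a non-negative supermartingale. Hence, almost surely, $\|f_1^{(t)}-g\|$ converges for all $g$ in a countable dense subset of $\mathcal F$, and therefore for all $g\in\mathcal F$. Taking for $g$ a cluster point of $f_1^{(t)}$ proves convergence. The last claim follows by letting $t\to\infty$ in $\mathbb E\|f_i^{(t)}-(\Lambda^tf^{(0)})_i\|^2\le\sum_sr_{m_s}$. □

## 8 The mother and the baby revisited

We return to Example 1. The mother hears herself without noise and keeps her language, which is a minimizer in (D). The baby hears $u(x)$ plus noise, where $u=\gamma f_1+(1-\gamma)f_2^{(t)}$.

### 8.1 A Sobolev ball

Let $X=[0,1]$ with Lebesgue measure, let $s>1/2$, and put $e_j(x)=\sqrt2\cos\pi jx$ for $j\ge1$. Let $\mathbb H$ be the space of functions $f=\sum_j\langle f,e_j\rangle e_j$ with
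$$\|f\|_{\mathbb H}^2=\sum_jj^{2s}\langle f,e_j\rangle^2<\infty,$$
and let $\mathcal F$ be its unit ball. The baby's noise is a uniform sign $\sigma$, and $Y$ is a bounded interval containing all resulting signals.

Condition (4) holds with $a=1/s$ [Birman and Solomyak 1967]. Hence $r_m\le Cr$, where $r=m^{-2s/(2s+1)}$. In this subsection constants depend only on $s$. Integrating Theorem 1(ii) over $\delta$ bounds the limiting mean squared distance between baby and mother by $C\min\{1,r/\gamma\}$.

This order is attained. The reason is that the shrinkage caused by the constraint compounds over time, an effect known in self-distillation [Mobahi, Farajtabar, and Bartlett 2020].

**Proposition 5** *There is $c>0$ such that, if $\gamma\le c$ and $m\ge1/c$, then for a suitable language $f_1$ of the mother,*
$$\liminf_{t\to\infty}\mathbb E\|f_2^{(t)}-f_1\|^2\ge c\min\{1,r/\gamma\}.$$

PROOF. Consider one step, conditionally on the past. Let $\mathcal E(f)=P_m(y-f)^2$, and let $\hat f$ be the baby's fit. There is a Lagrange multiplier $\mu\ge0$ such that $\hat f$ minimizes $\mathcal E(f)+\mu\|f\|^2_{\mathbb H}$ over $\mathbb H$.

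*The multiplier is large.* Lemma 1 with $\varphi_f=(y-u)^2-(y-f)^2$ shows that the non-negative variable $\mathcal E(u)-\mathcal E(\hat f)$ has mean at most $r_m$. For $128\le N\le m$ put
$$\zeta_j=P_m\sigma e_j,\qquad g=\sum_{j\le N}\zeta_je_j,\qquad Q=P_m\sigma g=\sum_{j\le N}\zeta_j^2.$$
Let $K(x,x')=\sum_{j\le N}e_j(x)e_j(x')$. For independent $x,x'$ we have $\mathbb EK(x,x)^2\le2N^2$ and $\mathbb EK(x,x')^2=N$. Expanding in the signs gives
$$\mathbb EQ=N/m,\qquad\operatorname{Var}Q\le4N/m^2,\qquad\mathbb EP_mg^2\le3N/m .$$
By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have simultaneously
$$\mathcal E(u)-\mathcal E(\hat f)\le8r_m,\qquad\frac N{2m}\le Q\le\frac{2N}m,\qquad P_mg^2\le\frac{24N}m .$$
On this event
$$\mathcal E(u)-\mathcal E(u+g/48)=\frac Q{24}-\frac{P_mg^2}{48^2}\ge \frac N{96m}.$$

Take $N=\lceil C_0mr\rceil$, with $C_0$ so large that $N/(96m)\ge8r_m+r$. This is admissible for large $m$. Then
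$$\mu\|u+g/48\|_{\mathbb H}^2\ge\mathcal E(\hat f)-\mathcal E(u+g/48)\ge r,$$
while $\|g\|_{\mathbb H}^2\le N^{2s}Q\le C$. Thus $\mu\ge c_1r$ with probability at least $1/2$.

*The shrinkage accumulates.* Let $R=J^{-s}$ and $f_1=Re_J$, with $J$ to be chosen. Put $z=\langle\hat f,e_J\rangle$ and $z_0=\langle u,e_J\rangle$, both in $[-R,R]$. Stationarity in the direction $e_J$ reads
$$z-z_0+\mu z/R^2=\zeta_J-W,\qquad W=(P_m-P)[(\hat f-u)e_J].$$
By (7), $\mathbb E(z-z_0)^2\le\mathbb E\|\hat f-u\|^2\le r_m$. Lemma 1, applied to $\pm(f-u)e_J$, then gives $\mathbb E|W|\le3r_m$.

Multiply the stationarity equation by $2z$, and use $2z\zeta_J\le2z_0\zeta_J+(z-z_0)^2+\zeta_J^2$. We obtain
$$\mathbb Ez^2+2R^{-2}\,\mathbb E\mu z^2\le z_0^2+1/m+6Rr_m .$$
From $z^2\ge z_0^2/2-(z-z_0)^2$ we get $\mathbb E\mu z^2\ge c_1r(z_0^2/4-r_m)$. So, with $\eta=c_1r/(2R^2)$,
$$\mathbb Ez^2\le(1-\eta)z_0^2+1/m+6Rr_m+4\eta r_m .$$
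By convexity, $z_0^2\le\gamma R^2+\langle f_2^{(t)},e_J\rangle^2$. If $\eta\le1$, iteration yields
$$\limsup_{t\to\infty}\mathbb E\langle f_2^{(t)},e_J\rangle^2\le CR^2\Big(\frac{\gamma R^2}r+R+\frac1{mr}+\frac r{R^2}\Big).$$

Let $J$ be the least integer with $R^2\le c_2\min\{1,r/\gamma\}$, where $c_2<1$. Then $R^2\ge4^{-s}c_2\min\{1,r/\gamma\}$. A small $c_2$ makes the first two terms in parentheses small. Taking $\gamma$ and $1/m$ small then makes the last two terms, and $\eta$, small. The upper limit is then at most $R^2/4$. Hence $\liminf_t\mathbb E\|f_2^{(t)}-f_1\|^2\ge R^2/4$. □

### 8.2 A final remark on confidence

Let $X$ be a point, $Y=[-\frac12,\frac12]$ and $\mathcal F=[0,R]$. Here $R\le1/4$ depends only on $a$, and is small enough that (4) holds with $A=M=1$. The mother's language is $0$, and the baby's noise is $\sigma/4$.

**Proposition 6** *If $\tau\le R/6$ and $m\ge D=T/\tau^2$, then for all $t\ge T$,*
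$$\operatorname{Prob}\{|f_2^{(t)}-f_1|>\tau\}\ge\tfrac14e^{-1152\,m/D}.$$

PROOF. Condition on the state at time $t-T$, and let $z_0,\dots,z_T$ be the baby's languages from then on. Let $\zeta_s$ be the average noise at step $s$. Then
$$z_s\ge\min\{R,(1-\gamma)z_{s-1}+\zeta_s\}.$$
For $1\le s\le T$ put $p_s=(1-\gamma)^{T-s}\in(\frac12,1]$. Unrolling the recursion gives
$$z_T\ge\min\Big\{\sum_{s=1}^Tp_s\zeta_s,\ \min_{1\le\ell\le T}\Big(p_\ell R+\sum_{s>\ell}p_s\zeta_s\Big)\Big\}.$$

Change the law of the $mT$ signs so that they remain independent and have mean $24\tau/T$. Each expression in the minimum then has mean at least $3\tau$. By Kolmogorov's maximal inequality, all of them are within $\tau$ of their means with probability at least $1-T/(16m\tau^2)\ge1/2$. So the event $B=\{z_T>\tau\}$ has probability at least $1/2$ under the new law.

The relative entropy of the new law with respect to the old is at most $mT(24\tau/T)^2=576m/D$. The data processing inequality gives
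$$576\,m/D\ge\tfrac12\ln\frac1{\operatorname{Prob}B}-\ln2,$$
which is the claim. □

Thus the term $D\ln(1/\delta)$ in Corollary 1 is also of the right order for small $\delta$.
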